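# Learning the Mixing Distribution of Rapidly Varying Completely Random Measures from a Single Sparse Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing generalized gamma completely random measures over their index yields rapid variation, and hence Caron–Fox graphs with an almost linear number of edges. So far the mixing distribution has been fixed in advance, including its upper endpoint $\alpha$, the index of variation. We determine how much of it can be learned from one simple graph of size $t$. The optimal rate for $\alpha$ is $1/\log^2t$, whereas the usual slope estimators have a bias of order $1/\log t$. The mixing mass above a point $s<\alpha$ can be estimated at rate $\sqrt{\alpha-s}/\log t+1/\log^2t$, which is optimal in a neighbourhood of $\alpha$. The number of nodes at a later size $T$ can be predicted with vanishing relative error if and only if $\log T=o(\log^2t)$. For $T=t^\lambda$, the minimax relative error is $t^{-\min\{1/2,\gamma_\alpha(\lambda)\}+o(1)}$, where $\gamma_\alpha(\lambda)=\frac\alpha2(\lambda-\sqrt{\lambda^2-1})+\frac1\pi\arcsin\frac1\lambda$. Under rapid variation, the parametric exponent $1/2$ therefore persists up to $\lambda\approx1.325$.

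## 1 Introduction

Completely random measures (CRMs) underlie many Bayesian nonparametric models, among them the sparse graphs of Caron and Fox (2017). The growth of these graphs is governed by the Laplace exponent $\psi$ of the CRM. If $\psi$ is regularly varying with index $\alpha$, the graph of size $t$ has of order $t^2$ edges and $t^{1+\alpha+o(1)}$ nodes (Caron et al., 2023). The sparsest graphs arise at $\alpha=1$, the case of rapid variation.

Kilian et al. (2025) reach this case by averaging generalized gamma (GG) Lévy intensities over their index. Related mixtures appear in the theory of distributed-order subordinators (Toaldo, 2015). The resulting mixed generalized gamma (mGG) model uses a uniform mixing distribution, chosen for tractability, and the authors note that other mixing functions with the same behaviour at the endpoint would also serve. In their experiments they set $\alpha=1$, fit the model to a subgraph, and extrapolate to a larger graph. This raises a question. *If the mixing distribution is unknown, what does one graph reveal about it, and how far can the growth of the graph be extrapolated?* In particular, can the data tell whether the CRM is rapidly varying?

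Existing results do not answer this. The estimator of Naulet et al. (2021) measures the local slope of $\log\psi$ against the logarithm of the size. It converges polynomially when $\psi$ is a power up to a polynomially small remainder, a condition also used by Xu et al. (2026). Mixing over the index violates this condition: for the mGG model, the slope at size $t$ is $\alpha-(1+o(1))/\log t$. Aït-Sahalia and Jacod (2012) estimate finitely many successive indices of a jump process, but not a continuum. In the related unseen species problem, a sample of size $n$ can be extrapolated to about $n\log n$ without assumptions (Orlitsky et al., 2016). It can be extrapolated exponentially further for nearly exact power laws (Favaro and Naulet, 2023; see also Eriksson, 2026). Mixtures over the index lie between these two extremes.

In this article, we answer the question for a nonparametric class that contains every mGG model with positive tilting. The results are listed in Table 1. The upper bounds use only the simple graph, and require knowledge of neither the index nor the tilting parameter.

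*Table 1: Optimal accuracy from a graph of size $t$ when the mixing distribution is unknown.*

| Target | Error |
|---|---|
| Index of variation $\alpha$ | $1/\log^2t$ |
| Mixing mass above $s$, for $s$ near $\alpha$ | $\sqrt{\alpha-s}/\log t+1/\log^2t$ |
| Number of nodes at size $T=t^\lambda$ (relative error) | $t^{-\min\{1/2,\gamma_\alpha(\lambda)\}+o(1)}$ |
| Number of nodes at any size $T$ (relative error) | $o(1)$ if and only if $\log T=o(\log^2t)$ |

Section 2 defines the model. Section 3 treats estimation, Section 4 treats prediction, and Section 5 discusses the methods and their limits. All proofs are in the supplementary material.

**Asymptotic notation.** We write $L=\log t$ and take $t$ large. The positive constants $c,C$ depend only on the number $K$ of Definition 2.1 and may change between occurrences. We write $x\asymp y$ for $cy\le x\le Cy$. "With high probability" (w.h.p.) means with probability tending to one as $t\to\infty$, uniformly over the class of models. The half-plane $\{\Re z>0\}$ is denoted by $\mathbb H$.

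## 2 Generalized Gamma Mixtures with Unknown Mixing Distribution

### 2.1 Background on Caron–Fox graphs

Let $(W_i,\theta_i)$ be the points of a Poisson process on $(0,\infty)^2$ with intensity $\rho(w)\,dw\,d\theta$, and let $\psi(u)=\int(1-e^{-uw})\rho(w)\,dw$. Given these points, join $i\ne j$ independently with probability $1-e^{-2W_iW_j}$, and put a loop at $i$ with probability $1-e^{-W_i^2}$. The graph $\mathcal G_t$ is obtained by keeping the points with $\theta_i\le t$ and deleting those left isolated. It has $N_t$ nodes. We observe $\mathcal G_t$ without its labels $\theta_i$, and $t$ is known.

### 2.2 A nonparametric class of mixtures

For $\beta>0$ and a function $g\ge0$, let

$$\rho(w)=\int_{-\infty}^1\frac{\beta^{1-s}}{\Gamma(1-s)}\,w^{-1-s}e^{-\beta w}\,g(s)\,ds. \tag{1}$$

The index ranges over the whole GG family, whose members with $s<0$ have finite activity. Each component is normalized to have unit mean, so that

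$$\psi'(u)=\int(1+u/\beta)^{s-1}g(s)\,ds,\qquad \mu:=\int w\rho(w)\,dw=\int g(s)\,ds. \tag{2}$$

**Definition 2.1.** For $K\ge4$, the class $\mathcal M_K$ consists of the models (1) such that $\beta\in[1/K,K]$ and, for some $\alpha\in[2/K,1]$,

$$\tfrac1K\,\mathbf 1_{\{\alpha-1/K<s<\alpha\}}\le g(s)\le Ke^{s-\alpha}\,\mathbf 1_{\{s<\alpha\}}.$$

No smoothness of $g$ is assumed. By (2), $\psi$ is regularly varying with index $\alpha$. The mGG model with parameters $(\alpha,\tau,\beta',c',\eta)$ corresponds to $\beta=\beta'/c'$ and $g(s)=\frac{\eta}{\alpha-\tau}s(c')^s\beta^{s-1}\mathbf 1_{\{\tau<s<\alpha\}}$. If $\beta'>0$, it belongs to $\mathcal M_K$ for all large $K$.

Multiplying the weights by $m>0$ gives the intensity $\int g_m(s)\,w^{-1-s}e^{-\beta w/m}\,ds/\Gamma(1-s)$, where

$$g_m(s)=m^s\beta^{1-s}g(s).$$

The mixing density thus depends on the unit of weight. A node of small weight $w$ has expected degree close to $2\mu tw$, so we fix the unit by taking $m=2\mu$. The quantities to be estimated are $\alpha$ and

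$$Q(s)=\int_s^1g_{2\mu}(r)\,dr,\qquad 0<s\le1.$$

## 3 Estimation of the Mixing Distribution

### 3.1 An estimator based on degrees

Assign each node to one of two groups $V_1,V_2$ by a fair coin. For $i\in V_2$, let $D_i$ be the number of neighbours of $i$ in $V_1$. Define

$$\widehat\Phi(u)=\frac2t\sum_{i\in V_2}pD_i(1-p)^{D_i-1},\qquad p=\frac{2u}t,\quad 0<u\le\frac t4. \tag{3}$$

The sum is the expected number of nodes of $V_2$ that retain exactly one neighbour in $V_1$ when each node of $V_1$ is kept with probability $p$. Averaging over subsamples in this way follows Naulet et al. (2021).

Fix a sufficiently large constant $C_0=C_0(K)$. Consider pairs $(\hat\alpha,\hat g)$ with $\hat\alpha\in[2/K,1]$ and

$$C_0^{-1}\mathbf 1_{(\hat\alpha-1/K,\hat\alpha)}\le\hat g\le C_0\mathbf 1_{(0,\hat\alpha)}.$$

Choose any such pair satisfying

$$\Big|\widehat\Phi(u)-\int_0^1u^s\hat g(s)\,ds\Big|\le C_0u^{1/(4K)}\qquad\text{for }1\le u\le t/4, \tag{4}$$

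and set $\widehat Q(s)=\int_s^1\hat g$. For fixed $\hat\alpha$, the constraints are linear in $\hat g$. If no pair satisfies them, the estimator is defined arbitrarily.

**Theorem 3.1 (Rates of estimation).** *W.h.p., we have $|\hat\alpha-\alpha|\le C/\log^2t$ and, simultaneously for all $s\in[1/K,1]$,*

$$|\widehat Q(s)-Q(s)|\le C\left(\frac{\sqrt{(\alpha-s)_+}}{\log t}+\frac1{\log^2t}\right).$$

### 3.2 Optimality

Call two sequences of models *indistinguishable* if the total variation distance between their laws of $\mathcal G_t$ tends to zero. The next result applies around every model of the class, including the mGG.

**Theorem 3.2 (Local lower bounds).** *Let $\rho_0\in\mathcal M_K$ have index $\alpha$. Each of the following properties holds for some $\rho_1=\rho_{1,t}\in\mathcal M_{2K}$ that is indistinguishable from $\rho_0$, has the same $\beta$, and has $g_1=g_0$ outside $(\alpha-1/K,\alpha)$.*

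*(i) The index of $\rho_1$ is at most $\alpha-c/\log^2t$.*

*(ii) $|Q_1(s)-Q_0(s)|\ge c\sqrt{\alpha-s}/\log t$, at any prescribed $s=s_t$ with $\log^{-2}t\le\alpha-s\le1/(2K)$.*

Together, the two theorems give the threshold for detecting rapid variation.

**Corollary 3.3 (Testing rapid variation).** *In $\mathcal M_{2K}$, consider testing $\alpha=1$ against $\alpha\le1-\delta_t$. If $\delta_t\ge C/\log^2t$, some test has vanishing worst-case errors. If $\delta_t\le c/\log^2t$, the two worst-case errors of every test sum to at least $1-o(1)$.*

## 4 Prediction of Network Growth

### 4.1 The predictor

Prediction requires a closer fit than (4). Let $x_0=2\log L$ and $E_\alpha(x)=e^{\alpha(x_0+x)}/(x_0+x)$. Consider pairs $(\alpha',F)$, where $\alpha'\in[2/K,1]$ and $F$ is holomorphic on $\mathbb H$, continuous on its closure and real on $[0,\infty)$, with

$$|F(z)|\le C_0E_{\alpha'}(\Re z),\qquad F(x)\ge C_0^{-1}E_{\alpha'}(x)\quad(x\ge0). \tag{5}$$

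Choose any such pair $(\alpha',\widehat F)$ satisfying

$$|\widehat F(x)-\widehat\Phi(e^{x_0+x})|\le3Lt^{-1/2}e^{\alpha'(x_0+x)/2}\qquad\text{for }0\le x\le\log(t/4)-x_0, \tag{6}$$

and set

$$\widehat N_T=T\left(\int_0^{L^2}\widehat\Phi(u)\,\frac{du}u+\int_0^{\log T-x_0}\widehat F(x)\,dx\right).$$

The proofs show that (4) and (6) can w.h.p. be met with room to spare. Both choices can therefore be made measurably, by searching a fixed countable dense family of pairs.

### 4.2 Minimax error and prediction horizon

Let $T=T(t)$ and $\lambda=\log T/\log t$, and assume throughout that $\liminf\lambda>1$. Define

$$\gamma_\alpha(\lambda)=\frac\alpha2\Big(\lambda-\sqrt{\lambda^2-1}\Big)+\frac1\pi\arcsin\frac1\lambda,\qquad \varepsilon=t^{-\min\{1/2,\,\gamma_\alpha(\lambda)\}}.$$

**Theorem 4.1 (Sharp prediction exponent).**

*(i) If $\log T=o(\log^2t)$, then $|\widehat N_T/N_T-1|\le\varepsilon^{1-o(1)}$ w.h.p.*

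*(ii) Fix $\alpha\in[2/K,1]$. For any $T$ as above and any predictor $\widetilde N$ based on $\mathcal G_t$,*

$$\liminf_{t\to\infty}\ \sup_\rho\ \mathbb P_\rho\Big(|\widetilde N/N_T-1|\ge c\,\varepsilon^{1+o(1)}\Big)\ge\frac12,$$

*where the supremum is over the models in $\mathcal M_K$ with index $\alpha$ and $\beta=1$.*

The $o(1)$ terms are deterministic, and the one in (ii) does not depend on the predictor. Part (ii) shows that knowing $\alpha$ and $\beta$ does not improve the exponent. Since $\gamma_\alpha(\lambda)\sim(\alpha/4+1/\pi)/\lambda$ as $\lambda\to\infty$, we obtain the following.

**Corollary 4.2 (Prediction horizon).** *The number $N_T$ can be predicted with relative error tending to zero in probability, uniformly over $\mathcal M_K$, if and only if $\log T=o(\log^2t)$. When $\log t\ll\log T\ll\log^2t$, the optimal relative error is*

$$\exp\left\{-\Big(\frac\alpha4+\frac1\pi+o(1)\Big)\frac{\log^2t}{\log T}\right\}.$$

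The cap at $1/2$ in the exponent comes from the uncertainty about the single number $\mu$. For $\alpha=1$, the equation $\gamma_1(\lambda)=1/2$ has the root $\lambda\approx1.325$. Up to that point, ignorance of the mixing distribution costs only a factor $t^{o(1)}$. Beyond it the exponent decreases, with $\gamma_1(2)\approx0.301$ and $\gamma_1(3)\approx0.194$.

## 5 Discussion

All of the results stem from (2), which makes $\psi'$ a Laplace transform in the *logarithm* of its argument. A graph of size $t$ reveals this transform, with polynomially small error, on an interval of length $\log t$. This is comparable to knowing $\log t$ moments of the mixing distribution, which explains why the endpoint is resolved more finely than the interior.

Several of the tools are known. Brown and Grabovsky (2024) found the exponent $\frac2\pi\arcsin(1/\lambda)$ for extrapolating a completely monotone function from data of uniform precision. It corresponds to the second term of $\gamma_\alpha$. The first term appears because the relative precision of (3) improves with $u$. Polyanskiy and Wu (2019) use three-lines arguments for unseen species, and Lemma S7 uses the contour of Newman (1980). Moment matching is a standard route to lower bounds (Lepski et al., 1999; Cai and Low, 2011). The steps specific to graphs are Lemma S3, which shows that erasing multiple edges preserves the analytic structure, and Lemma S5, which compares the laws of entire graphs.

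The lower bound in Theorem 4.1 uses components of negative index. If $g$ is known to be supported on $(0,1)$, the upper bound still applies, and we leave the exact exponent open. The horizon keeps the same order in that case: by Theorem 3.2(i) and Lemmas S1 and S4, consistent prediction fails once $\log T\ge C\log^2t$. Finally, our estimators are designed to establish rates, and we have not studied them numerically.

---

# Supplementary Material

Section S1 contains the secondary lemmas on the graph and the proofs of the theorems. Section S2 contains two self-contained results on Laplace transforms.

## S1 Proofs

### S1.1 Secondary lemmas

**Lemma S1.** *For $\rho\in\mathcal M_K$, we have $\mu\asymp1$ and $\int we^{w/(2K)}\rho(w)\,dw\le C$. Moreover,*

$$\psi(u)\asymp u\psi'(u)\asymp\frac{u^\alpha}{\log u}\quad(u\ge2),\qquad \int\min(1,uw)\rho(w)\,dw\le2\psi(u)\le C\min(u,u^\alpha)\quad(u>0).$$

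**Proof.** We have $K^{-2}\le\mu\le K$. The exponential moment is at most $\psi'(-\beta/2)\le K\int_{-\infty}^\alpha2^{1-s}e^{s-\alpha}ds$. With $x=\log(1+u/\beta)$, (2) gives $\psi'(u)\asymp e^{(\alpha-1)x}/(1+x)$. The remaining claims follow by integration, and from $\min(1,y)\le2(1-e^{-y})$. ∎

Extend the coin tosses of Section 3.1 to all points with $\theta_i\le t$, which does not change $\widehat\Phi$. The weights in $V_1$ and $V_2$ then form independent Poisson processes of intensity $t\rho/2$. Put

$$m=\frac4t\sum_{j\in V_1}W_j,\qquad \phi(w)=\frac2t\sum_{j\in V_1}(1-e^{-2wW_j}),\qquad \Phi(u)=\int u\phi(w)e^{-u\phi(w)}\rho(w)\,dw.$$

By Lemma S1 and Chebyshev's inequality, the event

$$\mathcal A=\Big\{|m-2\mu|\le Lt^{-1/2},\ \ \frac2t\sum_{j\in V_1}W_je^{W_j/(8K)}\le C\Big\}$$

holds w.h.p. On $\mathcal A$, we have $m\asymp1$ and

$$0\le mw-\phi(w)\le Cw^2,\qquad \phi(w)\ge c\min(w,1). \tag{S1}$$

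The second bound follows from the first because $\phi$ is increasing.

**Lemma S2.** *W.h.p., $|\widehat\Phi(u)-\Phi(u)|\le L\sqrt{u^\alpha/t}$ for all $u\in[1,t/4]$, and $\int_0^{L^2}|\widehat\Phi-\Phi|\,du/u\le L^2t^{-1/2}$.*

**Proof.** Condition on the weights in $V_1$, and assume $\mathcal A$. The pairs $(W_i,D_i)_{i\in V_2}$ form a marked Poisson process.

*Mean.* For a node of weight $w$, let $p_j=p(1-e^{-2wW_j})\le1/2$. Put $\Lambda=\sum p_j=u\phi(w)$ and $S=\sum p_j^2$. The expectation of this node's term in (3) is

$$P(w)=\prod_j(1-p_j)\sum_j\frac{p_j}{1-p_j},$$

and $\mathbb E\widehat\Phi(u)=\int P\rho$. The product lies in $[e^{-\Lambda-S},e^{-\Lambda}]$ and the sum lies in $[\Lambda,\Lambda+2S]$. Hence $|P-\Lambda e^{-\Lambda}|\le(2+\Lambda)Se^{-\Lambda}$.

Use $S\le Cu^2w^2/t$ for $w\le1$, and $S\le p\Lambda$ for $w>1$. In both cases (S1) gives $S\le C\Lambda^2/t$. Thus $|P-\Lambda e^{-\Lambda}|\le C\min(1,uw)/t$, and

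$$|\mathbb E\widehat\Phi(u)-\Phi(u)|\le C\psi(u)/t.$$

*Fluctuations.* Let $b_k(D)=\mathbb P(\mathrm{Bin}(D,p)=k)$. The terms of (3) are $b_1(D_i)$, and $u\,\partial_ub_1=b_1-2b_2$. Both have square at most $4\min(1,pD)$, whose expectation at weight $w$ is at most $4\min(1,\Lambda)$. By Campbell's formula, $\widehat\Phi(u)$ and $u\widehat\Phi'(u)$ have variance at most $C\psi(u)/t$.

Let $Y(x)=\sqrt t\,e^{-\alpha x/2}(\widehat\Phi-\mathbb E\widehat\Phi)(e^x)$ on $[0,\log(t/4)]$. Then

$$\mathbb E\sup Y^2\le2\,\mathbb E\int(Y^2+Y'^2)\le CL,$$

and Markov's inequality gives the first claim. The second follows from Markov's inequality and the bound $\mathbb E|\widehat\Phi(u)-\Phi(u)|\le C\sqrt{u/t}$. ∎

**Lemma S3.** *On $\mathcal A$, the following hold.*

*(i) $|\Phi(u)-\int_0^1u^sg_m(s)\,ds|\le C$ for $u\ge1$.*

*(ii) There is a pair $(\alpha,F_*)$ as in (5) with $|\Phi(e^{x_0+x})-F_*(x)|\le e^{-x}/t$ for $x\ge0$.*

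*(iii) $\int_0^T\Phi(u)\,du/u=\psi(2\mu T)\big(1+O(Lt^{-1/2})\big)$ for $T\ge t$.*

**Proof.** The function $\phi$ is holomorphic on $|w|<1/(16K)$, with $|\phi'|\le C$, $\phi(0)=0$ and $\phi'(0)=m\asymp1$. By Cauchy's estimates and the inverse function theorem, there is $y_0=y_0(K)>0$ such that $\phi$ has a holomorphic local inverse $\chi$ on $|y|\le2y_0$, with $|m\chi'-1|\le1/2$. Substituting $w=\chi(y)$ gives

$$\Phi(u)=\int g_m(s)\,\frac u{\Gamma(1-s)}\int_0^{y_0}e^{-uy}y^{-s}H_s(y)\,dy\,ds+O(ue^{-uy_0}),$$

where

$$H_s(y)=\big(m\chi(y)/y\big)^{-1-s}e^{-\beta\chi(y)}\,m\chi'(y).$$

Write $v=1-s>0$. Then $g_m(s)\le C^{1+v}$, and $|H_s|\le C2^v$ on $|y|\le2y_0$. The Taylor coefficients $a_k(s)$ of $H_s$ are real, with $a_0=1$ and $|a_k|\le C2^v(2y_0)^{-k}$. Therefore, for all $y>0$ and $n\ge1$,

$$\Big|H_s(y)\mathbf 1_{\{y\le y_0\}}-\sum_{k<n}a_ky^k\Big|\le C2^v(y/y_0)^n.$$

The rising factorial satisfies $(v)_k\le k!\,2^{k+v}$, because $\sum_k(v)_k2^{-k}/k!=2^v$. Integrating term by term, we find for $u\ge C$ that

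$$\Phi(u)=\Phi_n(u)+O\big(ue^{-uy_0}+u^\alpha(Cn/u)^n\big),\qquad \Phi_n(u)=\int g_m(s)\,u^s\sum_{k<n}a_k(s)(v)_ku^{-k}\,ds.$$

Taking $n=1$ proves (i) for $u\ge C$, since the indices $s<0$ contribute $O(1)$. For bounded $u$, both terms in (i) are bounded.

For (ii), take $n=\lceil L\rceil$ and $F_*(z)=\Phi_n(e^{x_0+z})$, with $u^s$ read as $e^{s(x_0+z)}$. For real $u\ge L^2$, the remainder above is at most $1/(tu)$. For $|u|\ge L^2$, the terms with $1\le k<n$ in the inner sum total at most

$$C4^v\sum_{1\le k<n}k!\,(y_0|u|)^{-k}\le C4^v/|u|.$$

Moreover, $\int4^vg_m(s)|u|^sds\le C|u|^\alpha/\log|u|$, while $\int g_m(s)u^sds\ge cu^\alpha/\log u$ for real $u$. These bounds give (5).

For (iii), the left side equals $\int(1-e^{-T\phi})\rho$. By (S1),

$$0\le e^{-T\phi(w)}-e^{-Tmw}\le CTw^2e^{-cT\min(w,1)},$$

and this has $\rho$-integral at most $C\psi(T)/T$. By concavity, $|\psi(mT)/\psi(2\mu T)-1|\le|m/(2\mu)-1|$, which completes the proof. ∎

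**Lemma S4.** *For $T\ge t$, w.h.p. $N_T=T\psi(2\mu T)\big(1+O(LT^{-1/2})\big)$.*

**Proof.** Let $G_T=\sum_{\theta_i\le T}W_i$, and condition on the weights. Let $I_i$ indicate that $i$ is isolated, and let $q_{ij}$ be the edge probabilities. For $i\ne j$,

$$\operatorname{Cov}(I_i,I_j)=q_{ij}\,\mathbb E[I_iI_j]\le q_{ij}\,\mathbb EI_i.$$

The right side is at most the probability that the only edge at $i$ goes to $j$. Summing over $j$ and $i$, the conditional variance of $N_T$ is at most twice its conditional mean $\bar N=\sum_i(1-e^{-W_i(2G_T-W_i)})$.

Since $\int w^2\rho\le C$, w.h.p. both $|G_T-\mu T|$ and $\max_iW_i$ are at most $L\sqrt T$. Then $\bar N$ lies between the two sums $\sum_i(1-e^{-u_\pm W_i})$, where $u_\pm=2\mu T\pm3L\sqrt T$. These sums have means $T\psi(u_\pm)\ge cT$, and variances at most their means. Chebyshev's inequality and the concavity of $\psi$ give the result. ∎

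**Lemma S5.** *Let $\rho_0,\rho_1\in\mathcal M_{2K}$ have the same $\beta$. Suppose that $\rho_0$ has index $\alpha$ and that $\rho_1$ has index at most $\alpha$. Put $\Delta(z)=\int_0^\infty e^{-vz}(g_1-g_0)(\alpha-v)\,dv$. If*

$$|\Delta(x+iy)|\le L^{-2}t^{-1/2}e^{-\alpha x/2}\qquad\text{for }-1<x\le L+2\log L,\ \ |y|\le2, \tag{S2}$$

*then the two models are indistinguishable.*

**Proof.** We use the Hellinger bound for Poisson processes with intensities $f_0,f_1$, which also covers Poisson variables:

$$d_{TV}^2\le\int(\sqrt{f_1}-\sqrt{f_0})^2\le\int(f_1-f_0)^2/f_0. \tag{S3}$$

*Reduction to independent counts.* Given the weights, draw an i.i.d. sequence of points, choosing $i$ with probability $W_i/G_t$. Let $D\sim\mathrm{Poisson}(G_t^2)$. Pairing the first $2D$ draws and erasing multiple edges produces $\mathcal G_t$ (Caron and Fox, 2017).

Put $U=tL$, let $X\sim\mathrm{Poisson}(UG_t)$, and let $Y_j$ be the number of points that occur exactly $j$ times among the first $X$ draws. Unconditionally, the $Y_j$ are independent Poisson variables with means $t\nu_j$, where

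$$\nu_j=\int e^{-Uw}\frac{(Uw)^j}{j!}\rho(w)\,dw.$$

From $(Y_j)$ alone, one can simulate the first $X$ draws up to relabelling, by ordering them uniformly at random. Now draw $D'\sim\mathrm{Poisson}((X/U)^2)$ and pair the first $2D'$ draws, if there are enough of them. By (S3), $D$ and $D'$ can be coupled given $(G_t,X)$ so that

$$\mathbb P(D\ne D')\le\mathbb E|X/U-G_t|\le\sqrt{\mu/L}.$$

Also $2D\le X$ w.h.p., since $\mathbb ED\le Ct^2$ while $X\ge ct^2L$ w.h.p. One randomized function of $(Y_j)$ thus reproduces $\mathcal G_t$ under both models, up to $o(1)$ in total variation. It remains to compare the two laws of $(Y_j)$.

*Comparison of the counts.* Let $\delta_j$ be the difference between the two values of $\nu_j$. We have $\nu_1=U\psi'(U)$ and

$$\sum_{j\ge2}j(j-1)\nu_j\xi^{j-2}=-U^2\psi''(U(1-\xi)).$$

Let $R=1+0.6\beta/U$. For $j\ge2$, take $\xi=R(1-1/j)e^{i\vartheta}$ with $|\vartheta|\le\pi$. The number

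$$e^z:=1+U(1-\xi)/\beta=0.4+U(R-\xi)/\beta$$

has real part at least $0.4>1/e$, and satisfies $cU(1/j+|\vartheta|)\le|e^z|\le CU$. Its principal logarithm $z$ lies in the rectangle of (S2), at distance at least $c$ from the boundary. By (2), (S2) and Cauchy's estimate for $\Delta'$,

$$|(\psi_1''-\psi_0'')(U(1-\xi))|=\beta^{-1}|e^z|^{\alpha-2}\,|(\alpha-1)\Delta(z)+\Delta'(z)|\le CL^{-2}t^{-1/2}|e^z|^{\alpha/2-2}.$$

Cauchy's coefficient formula on this circle yields

$$|\delta_j|\le CL^{-2}t^{-1/2}U^{\alpha/2}j^{-1-\alpha/2}R^{-j}.$$

For $j=1$, the same bound follows directly from (S2). Under $\rho_0$,

$$\nu_j=\frac{U^j}{j!}\int\frac{\beta^{1-s}\,\Gamma(j-s)}{\Gamma(1-s)}(U+\beta)^{s-j}g_0(s)\,ds\ge cL^{-2}U^\alpha j^{-1-\alpha}(1+\beta/U)^{-j}.$$

Here we restricted the integral to $\alpha-2/L<s<\alpha-1/L$, where $1/\Gamma(1-s)\ge1/L$ and $\Gamma(j-s)/j!\ge cj^{-1-\alpha}$. Since $R^2\ge1+1.2\beta/U$,

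$$t\sum_j\frac{\delta_j^2}{\nu_j}\le CL^{-2}\sum_j\frac{e^{-cj/U}}j\le\frac CL.$$

The claim follows from (S3). ∎

### S1.2 Proofs of Section 3

#### S1.2.1 Proof of Theorem 3.1

Work on $\mathcal A$ and on the event of Lemma S2. On $[1,t/4]$ we have $L\sqrt{u/t}\le u^{1/(4K)}$. By Lemma S3(i), the pair $(\alpha,g_m\mathbf 1_{(0,1)})$ therefore satisfies all the constraints of Section 3.1.

Let $\bar\alpha=\max(\alpha,\hat\alpha)$, $a=\bar\alpha-1/(2K)$ and $f(v)=(\hat g-g_m)(\bar\alpha-v)\mathbf 1_{\{0<v<\bar\alpha\}}$. Then $|f|\le C_0$. Applying (4) to both pairs gives

$$\Big|\int e^{-vx}f(v)\,dv\Big|\le2C_0e^{-(\bar\alpha-1/(4K))x}\le\frac{Ce^{-ax}}x,\qquad 0<x\le\log(t/4).$$

Lemma S7, applied to $f/C$ with $\epsilon=1/(2K)$, yields

$$\Big|\int_0^vf\Big|\le\frac{C\sqrt v}L,\qquad 0<v\le\bar\alpha-1/K. \tag{S4}$$

Take $v=\min(|\hat\alpha-\alpha|,1/K)$. On $(\bar\alpha-v,\bar\alpha)$, one of the two densities vanishes and the other is at least $1/C_0$. Hence $v/C_0\le C\sqrt v/L$, which proves $|\hat\alpha-\alpha|\le C/L^2$.

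The bound on $\widehat Q$ follows from (S4) with $v=\bar\alpha-s$. Indeed, $\sqrt{(\bar\alpha-s)_+}\le\sqrt{(\alpha-s)_+}+C/L$, and $|g_m-g_{2\mu}|\le CLt^{-1/2}$ on $(0,1)$. ∎

#### S1.2.2 Proof of Theorem 3.2

Let $n=\lceil4L\rceil+1$, and let $\mathcal P$ be the space of polynomials of degree at most $n-2$. Suppose that $f$ is supported in $[0,1/K]$, bounded by $C$ and orthogonal to $\mathcal P$. Taylor's formula gives

$$\Big|\int e^{-rz}f(r)\,dr\Big|\le C\,\frac{(L/2)^{n-1}}{(n-1)!}\le Ct^{-4}\qquad(|z|\le2L,\ \Re z\ge-C). \tag{S5}$$

*(i)* Expansion in Legendre polynomials on $[0,1/K]$ gives $\|P\|_\infty^2\le Kn^2\|P\|_2^2$ for $P\in\mathcal P$, and hence $\|P\|_\infty\le Kn^2\|P\|_1$. With $\delta=1/(4K^3n^2)$, it follows that

$$\Big|\int_0^\delta P(r)g_0(\alpha-r)\,dr\Big|\le\frac1{2K}\int_\delta^{1/K}|P|.$$

By the Hahn–Banach theorem, there is a function $k$ on $(\delta,1/K)$ with $|k|\le1/(2K)$ such that $\int_\delta^{1/K}Pk=\int_0^\delta P(r)g_0(\alpha-r)\,dr$ for all $P\in\mathcal P$.

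Set $g_1(\alpha-r)=0$ for $r\le\delta$ and $g_1(\alpha-r)=g_0(\alpha-r)+k(r)$ for $\delta<r<1/K$. Elsewhere let $g_1=g_0$. This defines a model in $\mathcal M_{2K}$ with index $\alpha-\delta$. The difference $(g_1-g_0)(\alpha-\cdot)$ is orthogonal to $\mathcal P$, so (S5) implies (S2), and Lemma S5 applies.

*(ii)* Let $v=\alpha-s$ and $j=\lceil n\sqrt{Kv}\rceil\le3n/4$. Put $A=v/\sin^2(j\pi/2n)$, and note that $A\le v(n/j)^2\le1/K$. Define

$$f\big(A\sin^2(\vartheta/2)\big)=\operatorname{sign}\sin(n\vartheta),\qquad 0<\vartheta<\pi,$$

and $f=0$ outside $(0,A)$. For $P\in\mathcal P$, the function $P(A\sin^2(\vartheta/2))\sin\vartheta$ is a sine polynomial of degree less than $n$. The Fourier series of $\operatorname{sign}\sin(n\vartheta)$ has no such frequencies, so $f$ is orthogonal to $\mathcal P$.

The $i$th interval on which $f$ has constant sign has length $\frac A2\tan\frac\pi{2n}\big(\sin\frac{i\pi}n+\sin\frac{(i-1)\pi}n\big)$, and the $j$th interval ends at $v$. The alternating sum of these lengths telescopes, giving

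$$\Big|\int_0^vf\Big|=v\tan\frac\pi{2n}\,\cot\frac{j\pi}{2n}\ge\frac{cv}j\ge\frac{c\sqrt v}L.$$

The last step uses $v\ge L^{-2}$.

Set $g_1(\alpha-r)=g_0(\alpha-r)+c_1(2\mu_0/\beta)^rf(r)$, with $c_1=c_1(K)$ so small that $|g_1-g_0|\le1/(2K)$. By (S5) at the point $z-\log(2\mu_0/\beta)$, condition (S2) holds, and $|\mu_1-\mu_0|=|\Delta(0)|\le Ct^{-4}$. Consequently,

$$Q_1(s)-Q_0(s)=c_1(2\mu_0)^\alpha\beta^{1-\alpha}\int_0^vf+O(t^{-4}),$$

and Lemma S5 completes the proof. ∎

### S1.3 Proofs of Section 4

Write $M=\log T$ and $J=\log(1/\varepsilon)$. We use the function $h$ of Section S2, with $a=\alpha/2$, $\ell\sim L$ and $b\sim L/2$. The function $\lambda\gamma_\alpha(\lambda)$ is continuous and positive on $[1,\infty)$, with a positive limit at infinity. By (S7), we therefore have, uniformly in $\alpha$,

$$h\big((1+o(1))M\big)=(1+o(1))\,L\gamma_\alpha(\lambda). \tag{S6}$$

#### S1.3.1 Proof of Theorem 4.1(i)

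Here $J\to\infty$. By Lemmas S2 and S3(ii), w.h.p. the pair $(\alpha,F_*)$ satisfies (5) and (6). Let $\bar\alpha=\max(\alpha,\alpha')$, $\ell=\log(t/4)-x_0$, $b=L/2-3\log L$ and

$$H(z)=\frac{e^{-\bar\alpha(x_0+z)}}{2C_0}\big(\widehat F(z)-F_*(z)\big).$$

By (5), $|H(z)|\le1/\Re z$. By (6), for $0<x\le\ell$,

$$|H(x)|\le3Lt^{-1/2}e^{-\alpha x/2}\le x^{-1}e^{-ax-b}.$$

Apply Lemma S6 with $\sigma=1/J$. Since $h$ decreases on $[\ell,\infty)$, (S6) gives, for $\ell\le x\le M$,

$$x|H(x)|\le J\exp\Big\{-\frac{h(M/(1-\sigma))}{1+\sigma}\Big\}\le\varepsilon^{1-o(1)}.$$

For $x\le\ell$, we have $(x_0+x)|H(x)|\le3L^2t^{-1/2}\le\varepsilon^{1-o(1)}$. By (5), $\max(\widehat F,F_*)\ge E_{\bar\alpha}/C_0$ on the positive axis. Combining these bounds, $|\widehat F-F_*|\le\varepsilon^{1-o(1)}\max(\widehat F,F_*)$ on $[0,M]$. Therefore

$$|\widehat F/F_*-1|\le\varepsilon^{1-o(1)}\quad\text{on }[0,M].$$

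Integrating, and using Lemma S3(ii) and the second part of Lemma S2, we obtain

$$\frac{\widehat N_T}T=\big(1+O(\varepsilon^{1-o(1)})\big)\int_0^T\Phi(u)\,\frac{du}u+O(L^2t^{-1/2}).$$

Lemmas S3(iii) and S4 complete the proof. ∎

#### S1.3.2 Proof of Theorem 4.1(ii)

Take $\beta=1$ and $g_0(s)=e^{s-\alpha}\mathbf 1_{\{s<\alpha\}}$, so that $\mu_0=1$. Any $g_1$ with $|g_1-g_0|\le g_0/2$ defines a model in $\mathcal M_K$ with index $\alpha$.

Suppose that such a model is indistinguishable from $\rho_0$ and satisfies

$$\psi_1(2\mu_1T)\ge(1+\delta)\psi_0(2T),\qquad \frac c{L\sqrt t}\le\delta\le1.$$

Since $\liminf\lambda>1$, the relative error in Lemma S4 is $o(\delta)$. A prediction with relative error below $\delta/10$ then identifies the model w.h.p. Every predictor must therefore miss this accuracy with probability at least $1/2-o(1)$ under one of the two models. We construct two alternatives.

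*First alternative.* Multiply $g_0$ by $1+1/(L\sqrt t)$ on $(-2,-1)$. The corresponding part of $\rho_0$ has mass at most $C$, so $t\int(\rho_1-\rho_0)^2/\rho_0\le C/L^2$. By (S3), the models are indistinguishable. We have $\psi_1\ge\psi_0$ and $\mu_1\ge1+c/(L\sqrt t)$. Since $u\psi_0'(u)\asymp\psi_0(u)$, we may take $\delta=c/(L\sqrt t)$.

*Second alternative.* Let $d=L^{2/3}$, $\ell=L+3d$ and $b=\ell/2$. With $z=\ell/\sin\omega$ as in Section S2, define

$$\Theta(z)=a\ell\cot\omega+b\Big(1-\frac{2\omega}\pi\Big),\qquad B(z)=e^{-az-b}\cosh\Theta(z).$$

On the two sides of the slit $(0,\ell]$, the function $\Theta$ takes opposite, purely imaginary values. Thus $B$ is continuous across the slit, and hence holomorphic on $\mathbb H$. We have $\Re\Theta\ge0$ and $\Re\Theta=a\Re z+b-h$. It follows that

$$|B|\le e^{-h}\le1\ \text{ on }\mathbb H,\qquad B(x)\ge\tfrac12e^{-h(x)}\ \text{ for }x\ge\ell.$$

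By the Paley–Wiener theorem, $MB(z)/(z+M)^2$ is the Laplace transform of a real function $f$ on $(0,\infty)$. Fourier inversion gives

$$|f|\le\frac1{2\pi}\int\frac{M\,dy}{M^2+y^2}=\frac12.$$

Set $g_1(\alpha-v)=e^{-v}+e^{-dv}f(v)$. Then $|g_1-g_0|\le g_0/2$ and

$$\Delta(z)=\frac{M\,B(z+d)}{(z+d+M)^2}.$$

To check (S2), note that $\Theta'(z)=\big(az+2b\ell/(\pi z)\big)/\sqrt{z^2-\ell^2}$. The rectangle of (S2), shifted by $d$, lies over the slit, at distance at least $d-1$ from both $0$ and $\ell$. There $|\Theta'|\le C(L/d)^{3/2}=C\sqrt L$. Since $\Re\Theta=0$ on the slit, we get $\Re\Theta\le C\sqrt L$ on the shifted rectangle. Hence

$$|\Delta(x+iy)|\le t^{-1/2}e^{-\alpha x/2}\,e^{-3d/2+C\sqrt L}.$$

So (S2) holds and the models are indistinguishable. In addition, $|\mu_1-1|=|\Delta(0)|=o(t^{-1/2})$.

By (2),

$$\psi_1(2T)-\psi_0(2T)=\int_0^{\log(1+2T)}e^{\alpha x}\Delta(x)\,dx.$$

For $x\le\ell-d$, we have $|\Delta(x)|\le t^{-1/2}/M$. As $M-\ell\to\infty$, this range contributes $o(t^{-1/2})\,T^\alpha/M$. For larger $x$, the integrand is positive. On $[M-1,M]$, it is at least $ce^{-h(M)}T^\alpha/M$. Lemma S1 and concavity now give

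$$\frac{\psi_1(2\mu_1T)}{\psi_0(2T)}\ge1+ce^{-h(M)}-o(t^{-1/2}).$$

If $h(M)\le L/2$, use the second alternative, with $\delta=ce^{-h(M)}$. Otherwise use the first. In both cases, (S6) gives $\delta\ge c\,\varepsilon^{1+o(1)}$. ∎

## S2 Useful results on Laplace transforms

Fix $a,\ell>0$ and $b\ge0$. The map $\omega\mapsto z=\ell/\sin\omega$ takes the strip $0<\Re\omega<\pi/2$ conformally onto $\mathbb H\setminus(0,\ell]$. Define

$$h(z)=\Re\Big(a\ell\tan\frac\omega2+\frac{2b\omega}\pi\Big).$$

For $\omega=\omega_1+i\omega_2$, we have $\Re\tan(\omega/2)=\sin\omega_1/(\cos\omega_1+\cosh\omega_2)$. Thus $h$ is bounded and nonnegative, and it vanishes on the side $\omega_1=0$. It extends continuously to the slit, where $h(x)=ax+b$. For real $x\ge\ell$,

$$h(x)=a\big(x-\sqrt{x^2-\ell^2}\big)+\frac{2b}\pi\arcsin\frac\ell x. \tag{S7}$$

**Lemma S6.** *Let $F$ be holomorphic on $\mathbb H$, with $|F(z)|\le1/\Re z$ on $\mathbb H$ and $|F(x)|\le x^{-1}e^{-ax-b}$ on $(0,\ell]$. Given $z\in\mathbb H$ and $\sigma\in(0,1)$, put $\kappa=\sigma\Re(1/z)$ and $1/\zeta=1/z-\kappa$. Then*

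$$|F(z)|\le\frac1{\sigma\Re z}\exp\Big\{-\frac{h(\zeta)}{1+\kappa\ell}\Big\}.$$

**Proof.** For $\xi\in\mathbb H$, let $1/w=1/\xi+\kappa$ and $\widetilde F(\xi)=\kappa w^2F(w)$. Then $|\widetilde F(\xi)|\le\kappa/\Re(1/w)\le1$.

For $\xi\in(0,\ell]$, we have $\xi/(1+\kappa\ell)\le w\le\xi$ and $\kappa w\le1$. Hence $|\widetilde F(\xi)|\le e^{-h(\xi)/(1+\kappa\ell)}$ on the slit.

In the coordinate $\omega$, the quantity $|\widetilde F|\,e^{h/(1+\kappa\ell)}$ is the modulus of a bounded holomorphic function on the strip. Its upper limit on both sides is at most one. By the Phragmén–Lindelöf principle, it is at most one throughout. Evaluate at $\xi=\zeta$, and use $\kappa|z|^2=\sigma\Re z$. ∎

**Lemma S7.** *Let $|f|\le1$ on $(0,\infty)$, and suppose that its Laplace transform satisfies $|F(x)|\le x^{-1}e^{-ax}$ on $(0,\ell]$. For every $\epsilon\in(0,1)$, there is a constant $C_\epsilon$, depending only on $\epsilon$, such that*

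$$\Big|\int_0^vf\Big|\le\frac{C_\epsilon}\ell\sqrt{\frac va},\qquad 0<v\le(1-\epsilon)a.$$

**Proof.** Let $R=\frac\epsilon8\ell\sqrt{a/v}$. Then $\ell/R\le8/\epsilon$ and $2R+\ell\le(1-\epsilon/4)\ell\sqrt{a/v}$.

Apply Lemma S6, with $b=0$, at a point $z\in\mathbb H$ with $|z|=R$. The number $w=\ell/\zeta=\sin\omega$ satisfies $\Re w=(1-\sigma)\ell\Re z/R^2$ and $|w|\le\ell/R$. Since $\Re w=\sin\omega_1\cosh\omega_2$ and $\cosh\omega_2\le1+|w|$, we have $\Re\tan(\omega/2)\ge\Re w/(2+|w|)^2$. Therefore

$$\frac{h(\zeta)}{1+\kappa\ell}\ge\frac{(1-\sigma)\,a\ell^2\,\Re z}{(2R+\ell)^2(1+8\sigma/\epsilon)}\ge v\Re z$$

for a sufficiently small $\sigma=\sigma(\epsilon)$. Thus $|F(z)e^{vz}|\le1/(\sigma\Re z)$ on the right half of the circle $|z|=R$.

The function $F_v(z)=\int_0^vf(r)e^{-rz}dr$ is entire. Direct integration gives $|(F-F_v)(z)e^{vz}|\le1/\Re z$ for $\Re z>0$, and $|F_v(z)e^{vz}|\le1/|\Re z|$ for $\Re z<0$. Hence $|F_v(z)e^{vz}|\le(1+1/\sigma)/|\Re z|$ on the whole circle. On that circle, $|1+z^2/R^2|=2|\Re z|/R$, so

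$$\Big|\int_0^vf\Big|=\Big|\frac1{2\pi i}\oint_{|z|=R}F_v(z)e^{vz}\Big(1+\frac{z^2}{R^2}\Big)\frac{dz}z\Big|\le\frac{2(1+1/\sigma)}R.$$

This is the claimed bound. ∎

## References

Aït-Sahalia, Y. and Jacod, J. (2012). Identifying the successive Blumenthal–Getoor indices of a discretely observed process. *Annals of Statistics*, 40. arXiv:1209.5170.

Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

Caron, F. and Fox, E. (2017). Sparse graphs using exchangeable random measures. *Journal of the Royal Statistical Society B*, 79:1295–1366.

Caron, F., Panero, F., and Rousseau, J. (2023). On sparsity, power-law, and clustering properties of graphex processes. *Advances in Applied Probability*, 55:1211–1253.

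Eriksson, E. (2026). The unseen species problem revisited. arXiv:2602.08769.

Favaro, S. and Naulet, Z. (2023). Near-optimal estimation of the unseen under regularly varying tail populations. *Bernoulli*, 29. arXiv:2104.03251.

Kilian, V., Guedj, B., and Caron, F. (2025). Rapidly varying completely random measures for modeling extremely sparse networks. arXiv:2505.13206.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Naulet, Z., Roy, D. M., Sharma, E., and Veitch, V. (2021). Bootstrap estimators for the tail-index and for the count statistics of graphex processes. *Electronic Journal of Statistics*, 15. arXiv:1712.01745.

Newman, D. J. (1980). Simple analytic proof of the prime number theorem. *American Mathematical Monthly*, 87:693–696.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113:13283–13288.

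Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Toaldo, B. (2015). Lévy mixing related to distributed order calculus, subordinators and slow diffusions. *Journal of Mathematical Analysis and Applications*, 430. arXiv:1406.4669.

Xu, J., Zeng, D., Paisley, J., and Zhao, Q. (2026). Partially observed sparse graphs: the unknown sampling rate is a tail index. arXiv:2609.26199.
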